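# ON PERTURBATION AND STALLING IN THE SIMPLEX ALGORITHM FOR NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlin proved that the network simplex algorithm with Dantzig's entering rule makes only polynomially many consecutive degenerate pivots if all supplies are perturbed in the same direction. We ask whether the choice of perturbation matters. First we consider the lexicographic perturbations $(\pm\delta,\pm\delta^2,\ldots,\pm\delta^m)$. If the signs form runs of lengths $m_1,\ldots,m_k$, then the worst-case number of consecutive degenerate pivots is polynomially bounded if and only if $\prod_j(m_j+1)$ is. The textbook lexicographic rule, started from a suitable basis, makes exponentially many such pivots even on the assignment problem. Next we consider independent, identically distributed perturbations of the starting basic variables, for example uniform or exponential ones. We construct networks with $n$ edges, in which no feasible flow exceeds 2 on any edge, together with strongly feasible starting bases. With probability tending to 1, Dantzig's rule makes at least $2^{n^\alpha}$ consecutive degenerate pivots on them, where $\alpha>0$ is an absolute constant. The network is fixed before the perturbation is drawn.

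## 1. Introduction

Our subject is the minimum cost flow problem

$$\begin{array}{ll}\text{Minimize} & cx\\ \text{Subject to} & Ax=b,\quad x\ge 0,\end{array}\qquad(1)$$

where $A$ is the incidence matrix of a connected directed graph with vertices $0,1,\ldots,m$ and $n$ edges, the row of the root $0$ being deleted. The supplies $b$ and the costs $c$ are integral, and parallel edges are allowed.

*Dantzig's rule* brings into the basis an edge of most negative reduced cost. Cycling is prevented by replacing $b$ with $b+\varepsilon g$ for a suitable vector $g$ and a small $\varepsilon>0$. We call a sequence of consecutive pivots that are degenerate for (1) a *stall*.

Orlin (1985) showed that every $g<0$ yields the strongly feasible rule of Cunningham (1976) and Barr et al. (1977). He also showed that with this perturbation every stall of Dantzig's rule has length $O(m^2n\log n)$. Other perturbations are at least as familiar. The textbook form of the lexicographic rule of Dantzig et al. (1955) takes $g=B(\delta,\delta^2,\ldots,\delta^m)^T$, where $B$ is the starting basis. One may also take $g=B\xi$ for a random positive vector $\xi$. All of these prevent cycling, and we ask whether they also prevent long stalls.

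In Section 2 we treat the perturbations $g_i=\pm\delta^i$. Let the maximal runs of equal signs have lengths $m_1,\ldots,m_k$, and put $W=\prod_j(m_j+1)$. We show that every stall has length $O(mnW\log n)$, and that some instance has a stall of length at least $(W/(m+1)^4)^{1/12}-1$. Orlin's perturbation is the case of a single run. We also show that, from a suitable basis, the textbook rule stalls exponentially on the assignment problem.

In Sections 3 and 4 we prove our main result, which concerns $g=B\xi$. The components of $\xi$ are drawn once, independently, from a fixed distribution with a finite mean and a density of bounded variation. We construct instances on which Dantzig's rule, with probability tending to 1, has a stall of length at least $2^{n^\alpha}$. From the same starting basis, the strongly feasible rule solves these instances in polynomially many pivots.

Earlier exponential examples for networks are of two kinds. The stalls of Cunningham (1979) use other entering rules. The examples of Zadeh (1973) and of Disser and Skutella (2015) use Dantzig's rule, but they have exponentially large supplies or capacities. For random data, Cornelissen and Manthey (2015) proved a polynomial lower bound when the costs are perturbed. We know of no earlier superpolynomial bound for a network with small, randomly perturbed supplies.

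On the positive side, Orlin's argument was extended by Kitahara and Mizuno (2013) and sharpened for shortest paths by Hansen et al. (2014). Bach et al. (2025) showed, under scaling assumptions, that a shadow vertex method with a randomly perturbed right hand side runs in expected polynomial time. Kukharenko and Sanità (2026) and Sanità (2026) avoid long stalls by guiding the pivots with a known improving direction.

We borrow several ideas. The folding network of Section 2 is essentially Zadeh's network, described through its potentials. The idea of deciding an NP-complete problem by watching one edge during such a run is due to Disser and Skutella. Fearnley and Savani (2015) made Dantzig's rule evaluate Boolean circuits, on Markov decision processes. The clearing of digits in blocks in Lemma 8 follows Wagner (2002).

## 2. On Lexicographic Perturbations

### Preliminaries

The bases of (1) are the spanning trees. The *potentials* $\pi$ of a tree are defined by $\pi(0)=0$ and by requiring the reduced cost $\bar c_{ij}=c_{ij}+\pi(i)-\pi(j)$ to vanish on tree edges. A feasible tree is *optimal* if no reduced cost is negative.

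We write $g(S)=\sum_{i\in S}g_i$. The flow on a tree edge is $\pm b(S)$, where $S$ is the set of vertices that the edge separates from the root. We call $g$ *generic* if $g(S)\neq0$ for every nonempty $S\subseteq\{1,\ldots,m\}$. If $g$ is generic and $\varepsilon|g(S)|<1$ for all $S$, then the problem with supplies $b+\varepsilon g$ has no degenerate basis, and its feasible trees are feasible for (1).

By *Dantzig's rule with perturbation $g$* we mean Dantzig's rule applied to this problem from one of its feasible trees. Ties for the entering edge are broken arbitrarily. The possible sequences of trees depend on $g$ only through the signs of the numbers $g(S)$. A feasible tree is *strongly feasible* if its edges of zero flow point away from the root.

Deleting an edge $e$ from a tree leaves a tail side and a head side. The non-tree edges directed from the tail side to the head side are the *rivals* of $e$. To *expel* $e$ is to pivot repeatedly on a rival of least reduced cost, of either sign, for as long as $e$ is in the tree and has a rival. In a non-degenerate problem each such pivot lowers the flow on $e$, so the process ends. A rival always exists if the problem is feasible without $e$, because the tail side has positive net supply.

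The next lemma describes the parametric method of Gass and Saaty (1955). Its connection with Dantzig's rule goes back to Zadeh (1973, 1979).

LEMMA 1. *Suppose that no basis is degenerate and that $T$ is optimal for $c_e=0$. If $e$ is expelled from $T$, then the trees visited, including $T$, are optimal on consecutive intervals of values of $c_e$ that cover $[0,\infty)$. If $c_e=\Lambda>0$, then Dantzig's rule started from $T$ follows an expulsion of $e$ until it reaches an optimal tree.*

PROOF. Raising $c_e$ lowers the reduced costs of all rivals equally and lowers no other reduced cost. Thus the choice of rival does not depend on $c_e$.

Suppose that the current tree is optimal for $c_e=\lambda$. If $e$ is not in the tree or has no rival, then the tree is optimal for all larger values. Otherwise it is optimal up to the value $\lambda'$ at which the least reduced cost of a rival reaches zero. At $\lambda'$ the pivot changes no potential, so the next tree is optimal for $\lambda'$. If $\lambda'<\Lambda$, then for $c_e=\Lambda$ only rivals have negative reduced costs, and Dantzig's rule selects a least one. □

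A *min-max network* is built from a root, with value $y(0)=0$, and an ordered list of *gates*. Each gate $v$ has one or more earlier vertices $u$ as inputs, and is of one of two types.

- A *min gate* has edges $(u,v)$ and value $y(v)=\min_u\,(y(u)+c_{uv})$.
- A *max gate* has edges $(v,u)$ and value $y(v)=\max_u\,(y(u)-c_{vu})$.

The first gate is a min gate with the single edge $e=(0,1)$, whose cost we denote by $\lambda$. The *successors* of $v$ are the gates that depend on $v$, directly or indirectly. Supplies $g$ *fit* the network if, whenever $S$ consists of a gate $v$ and some of its successors, $g(S)$ is negative for a min gate $v$ and positive for a max gate $v$.

LEMMA 2. *If the supplies fit a min-max network, then an optimal tree exists, and every optimal tree has potentials $y$.*

PROOF. Choose for each gate an edge that attains its minimum or maximum. These edges form a tree with potentials $y$, and no reduced cost is negative. The edge chosen for $v$ separates $v$ and some of its successors from the root, so it carries positive flow. Hence the tree is optimal and non-degenerate, and complementary slackness determines the optimal potentials. □

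The potentials of a fixed tree are affine in $\lambda$. It follows from Lemmas 1 and 2 that if a difference of two values of $y$ has $M$ linear pieces on $[0,\Lambda]$, then Dantzig's rule with $c_e=\Lambda$, started from a tree optimal for $c_e=0$, makes at least $M-1$ pivots.

The *folding network* starts from the vertices $P_0=1$ and $Q_0=0$. With $a_i=\Lambda/2^i$, its $i$-th fold consists of the two gates

$$y(P_i)=\min\{y(P_{i-1}),\,y(Q_{i-1})+a_i\},\qquad y(Q_i)=\max\{y(P_{i-1})-a_i,\,y(Q_{i-1})\}.\qquad(2)$$

Put $z_i=y(P_i)-y(Q_i)$. For $0\le\lambda\le\Lambda$, induction gives

$$y(P_i)+y(Q_i)=\lambda,\qquad z_i=a_i-|z_{i-1}-a_i|\in[0,a_i].\qquad(3)$$

In particular, $z_i$ has $2^i$ linear pieces.

THEOREM 1. *Let $g_i=\sigma_i\delta^i$, where $\sigma_i=\pm1$ and $0<\delta\le1/2$. Let the maximal runs of equal signs have lengths $m_1,\ldots,m_k$, and let $W=\prod_j(m_j+1)$. Then the following hold for Dantzig's rule with perturbation $g$.*

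*(i) Every stall has length $O(mnW\log n)$.*

*(ii) There are an instance with $O(m)$ edges and a starting tree that give a stall of length at least $(W/(m+1)^4)^{1/12}-1$.*

PROOF. For (i) we follow Orlin's argument. For $i$ in run $j$, let $h_i=\sigma_i\prod_{l>j}(m_l+1)$. Then $|h_i|$ exceeds by one the sum of the absolute values in all later runs. Hence $h(S)$ and $g(S)$ have the same sign for every $S$, and we may perturb by $h$. Note that $\sum|h_i|=W-1$.

Let $T_0,\ldots,T_r$ be the trees of a stall, and let $x^*+\varepsilon x^t$ be their perturbed solutions. Each $x^t$ is integral and has at most $m$ nonzero entries, all less than $W$ in absolute value. Let $-\Delta_t$ be the least reduced cost for $T_t$. The entering edge has a positive integral value in $x^{t+1}$, so $cx^t-cx^{t+1}\ge\Delta_t$. For $f\notin T_t$ we have $x^*_f=0$ and hence $x^r_f\ge0$. Therefore

$$cx^t-cx^r=-\sum_{f\notin T_t}\bar c_fx^r_f\le mW\Delta_t .$$

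Thus each pivot multiplies the integer $cx^t-cx^r$ by at most $1-1/(mW)$, and $r=O(mW\log(mW\|c\|_\infty))$.

The proof of Lemma 3 of Orlin (1985) gives an integral cost vector of norm at most $4^n(n!)^2$ under which the costs of the oriented cycles have the same signs and the same order as under $c$. This vector admits the same pivots. Since $\log_2W\le m\le n$, statement (i) follows.

For (ii), we may assume that $\sigma_1=-1$, since reversing all edges has the effect of negating $g$. We take $b=0$, so that every pivot is degenerate. Let $v$ be a min gate if $\sigma_v=-1$ and a max gate otherwise. Then $g$ fits, however the inputs are chosen among the earlier vertices.

Suppose that $P$ and $Q$ precede run $j$, and that $z=y(P)-y(Q)$ travels back and forth across $[0,R]$ as $\lambda$ increases. Put $r_j=\max\{2,\lfloor m_j/2\rfloor-1\}$ and $a=R/r_j$. Using runs $j$, $j+1$ and $j+3$, we construct $P'$ and $Q'$ such that $y(P')-y(Q')$ is the distance from $z$ to the nearest multiple of $2a$. This difference crosses $[0,a]$ exactly $r_j$ times for each crossing of $[0,R]$ by $z$.

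If $r_j=2$, we use the fold (2), with one gate from run $j$ and one from run $j+1$. Otherwise we write the distance as $\psi_1(z)-\psi_2(z)$, where each $\psi$ is continuous and has slope 0 or 1 between consecutive multiples of $a$. On $[0,R]$ such a function satisfies

$$\psi(z)=\max_t\min\{\psi(t),\psi(t)+z-t\}=\min_t\max\{\psi(t),\psi(t)+z-t\},$$

where $t$ ranges over $0,a,\ldots,R$. Indeed, each inner minimum is at most $\psi(z)$, each inner maximum is at least $\psi(z)$, and in both cases equality holds for an endpoint $t$ of the piece containing $z$. Hence $y(Q)+\psi(z)$ is computed by $r_j+1$ gates of run $j$, with inputs $P$ and $Q$, followed by one gate of the opposite type. We take this last gate from run $j+1$ for $\psi_1$ and from run $j+3$ for $\psi_2$.

Now $r_j\ge(m_j+1)^{1/3}$. So among the runs $2,\ldots,k-3$, some residue class modulo 4 satisfies $\prod r_j\ge(W/(m+1)^4)^{1/12}$. We apply the construction to these runs in turn, beginning with $P=1$, $Q=0$ and $R=\Lambda=\prod r_j$. Each unused gate has the root as its only input. The final difference has $\Lambda$ linear pieces, which proves (ii). □

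COROLLARY. *For each $q\ge1$ there are an assignment problem of order $2q+2$ and an ordered feasible basis $B$ from which Dantzig's rule with the perturbation $B(\delta,\delta^2,\ldots)^T$, $0<\delta\le1/2$, has a stall of length at least $2^q-1$.*

PROOF. Take the folding network with $q$ folds and $\Lambda=2^q$. Let $T$ be the tree of Lemma 2 for $\lambda=0$, with its edges listed in the order of their gates. The perturbation puts flow $\delta^v$ on the edge of gate $v$. If $S$ consists of $v$ and some successors, then this is the first tree edge with exactly one end in $S$, so it determines the sign of $g(S)$. Thus the perturbation fits.

Now give each vertex a row and a column. Diagonal entries cost 0, and entry $(u,v)$ has the cost of edge $(u,v)$, with $c_e=\Lambda$. The remaining entries cost so much that they never enter. Let $B$ consist of $T$ followed by the diagonal. Contracting the diagonal edges recovers the folding network. Each pivot of the expulsion lowers the perturbed flow on $e$, so it is degenerate and removes no diagonal edge. □

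### A Concluding Remark

The proof of (i) indicates that a long stall needs sets $S$ for which $|g(S)|$ is tiny in comparison with $\sum|g_i|$. A lexicographic perturbation provides such sets in known places. A random perturbation has them too, but their location is unknown when the network is built. We shall make the simplex algorithm find them.

## 3. On Computing with Dantzig's Rule

### Schedules

A *schedule* consists of a directed graph with rational costs, a spanning tree $T_0$ directed away from the root, and a list of instructions "open $f$" and "close $f$". Initially the open edges are those of $T_0$. Every other edge is opened exactly once, only open edges are closed, and no edge is reopened.

The input is a vector $\xi$ of positive flows on $T_0$. It determines the supplies, which we assume to be generic. Opening an edge causes no pivot. Closing an edge expels it from the current tree, using open rivals only. We require that the open edges remaining after each closing admit a feasible flow, so that the expulsion succeeds.

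LEMMA 3. *For every schedule there is an instance of (1), of polynomial size and with feasible region in $[0,2]^n$, that has a strongly feasible basis $B$ with the following property. If $\xi>0$ and $B\xi$ is generic, then Dantzig's rule with perturbation $B\xi$, started from $B$, begins by executing the schedule on a fixed subvector of $\xi$. The pivots of each expulsion form a stall.*

PROOF. Suppose that there are $R$ instructions. Let $\Gamma=1+\sum|c_f|$ and $M_t=(R+2-t)\Gamma$. Start with zero supplies. For each edge $f=(u,v)$, create a vertex $f_1$ with supply $-2$ and a vertex $f_2$ with supply 1, and add 1 to the supply of $u$. Replace $f$ by the following edges.

- From $u$ to $f_1$ there is an *old* edge of cost $M_t$ and a *new* edge of cost 0, if instruction $t$ opens $f$. If $f\in T_0$, there is only an old edge, of cost 0.
- From $f_2$ to $f_1$ there is an old edge of cost 0. If instruction $t$ closes $f$, there is also a new edge of cost $-M_t$.
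- From $f_2$ to $v$ there is a *link* of cost $c_f$.

No feasible flow exceeds 2 on any edge. Let $B$ consist of the old edges, which carry flow 1, and the links of $T_0$, which carry flow 0 and point away from the root. Then $B$ is strongly feasible. We may take $\varepsilon<1/(2\sum\xi_i)$, so that the perturbation changes every tree flow by less than $1/2$.

Consider a tree that contains an edge $(u,f_1)$ and an edge $(f_2,f_1)$ for every $f$. These edges carry more than $1/2$, and the links carry less. Contracting these edges gives a tree of the schedule, whose supplies are those induced by the flows $\varepsilon\xi$ on the links of $T_0$. The link of $f$ then acts as the edge $f$ with a surcharge. The surcharge is 0 while $f$ is open, and at least $2\Gamma$ otherwise. Apart from surcharges, all reduced costs of links are less than $\Gamma$ in absolute value.

Suppose that the first $t-1$ instructions have been executed, so that all links in the tree are open. The non-tree old edges have positive reduced costs. The non-tree new edges have reduced costs $-M_t,\ldots,-M_R$, and the links have reduced costs above $-\Gamma$. Hence the new edge of instruction $t$ enters and replaces its old edge. This executes the instruction, unless it closes an edge $e$ whose link is in the tree.

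In that case $e$ now bears the surcharge $M_t$. While $e$ remains in the tree, its open rivals have reduced costs below $-M_t+\Gamma$. All other edges, including the rivals that are not open, have reduced costs at least $-M_t+\Gamma$. So an open rival of least reduced cost enters. The step is bounded by the flow on $e$, so a link leaves and the pivot is degenerate. Thus $e$ is expelled, and the induction continues.

Finally, we multiply the costs by a common denominator. □

### Registers

Our schedules have two kinds of vertices. The *hubs* are the root, two vertices $\rho$ and $\rho'$, and vertices $i$ and $i'$ for $i=1,\ldots,N$. Each of the other vertices is a *register* $w$, and has a hub as its *home*.

The tree $T_0$ consists of the edges $(0,\rho)$, $(0,\rho')$, $(0,i)$ and $(i,i')$, together with an edge $r_w$ from the home of each register $w$ to $w$. These edges cost 0. Every register has a positive demand. If we count each register with its home, then $\rho$ and $\rho'$ have positive demands, and hub $i$ has supply

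$$X_i=\xi_{ii'}-\xi_{0i}.$$

Fix a positive integer $K$. When a register $w$ is *written*, the edge $r_w$ is replaced by two parallel edges $r^0_w$ and $r^1_w$, of costs 0 and $K$. These are never closed, and afterwards they are the only open edges entering $w$. One of them is in the tree because $w$ has a demand. The other is parallel to it, and so is never a rival of an edge being closed. Thus $w$ permanently stores the bit $\beta_w$ for which $r_w^{\beta_w}$ is in the tree.

LEMMA 4. *Let $w$ be an unwritten register with home $i$, let $j\ne i$ be a hub, and let $\tau$ be a number. Suppose that $r_w$ is the only open edge at $w$, and that the hubs are strongly connected by open edges between hubs. Let $\pi$ be the current potentials. Open $r^1_w$, an edge $(j,w)$ of cost $K-\tau$, and an edge $(i,j)$ of cost $\tau-1$. Then close $r_w$, open $r^0_w$, and close $(j,w)$ and $(i,j)$. The result is $\beta_w=1$ if $\pi(j)-\pi(i)>\tau$, and $\beta_w=0$ if $\pi(j)-\pi(i)<\tau$.*

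PROOF. At first the rivals of $r_w$ are $r_w^1$ and $(j,w)$, with reduced costs $K$ and $K-\tau+\pi(j)-\pi(i)$. In the first case $r^1_w$ replaces $r_w$, and nothing else happens.

In the second case $(j,w)$ enters. While $r_w$ and $(j,w)$ are both in the tree, $(i,j)$ is a rival with reduced cost $K-1$, so $r^1_w$ does not enter. Each pivot cycle therefore passes forward through $(j,w)$ and backward through $r_w$, so $(j,w)$ does not leave. Hence $r_w$ leaves without $r^1_w$ having entered. From then on the cheaper parallel edge $r^0_w$ is open, so $r_w^1$ never enters. □

Except during these instructions, we may regard every register as contracted into its home. An edge of cost $c$ leaving a written register $w$ then acts as an edge of cost $c+K\beta_w$ leaving its home.

A *star* consists of edges in both directions between the root and every other hub. Our schedules are sequences of *rounds* of the following form.

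(a) Open a new star of cost 0. Close all other open edges, except those entering registers.

(b) Open a new star of cost $K$, and some further edges of nonnegative integral cost that lead from hubs or written registers to hubs. Close the star of cost 0.

(c) Optionally, take two of these further edges, $e$ and $f$. Open an edge $f'$ parallel to $f$ with cost $c_f-1/4$, and close $e$.

(d) Write one register by the instructions of Lemma 4.

A star is open during every closing, so the feasibility requirement holds. After (a), all hubs have potential 0. The contracted tree is therefore optimal when the edges of (b) are opened. By Lemma 1, it is optimal for the open edges at the end of (b). In particular, hubs joined in both directions by edges of cost 0 then have equal potentials. We say that such hubs are *wired* together.

Rounds can evaluate Boolean circuits. Suppose that some bits are stored in registers whose homes differ from $\rho$. Wire all hubs except $\rho$ to the root, and open an edge of cost 0 from each of these registers to $\rho$. Since $\rho$ has a demand, step (b) ends with $\pi(\rho)=K\beta$, where $\beta$ is the conjunction of the bits. With $j=\rho$ and $\tau=K/2$ we can write $\beta$ at any other hub. With $i=\rho$, $j=0$ and $\tau=-K/2$ we can instead write $1-\beta$ at $\rho$. The same is true with $\rho'$ in place of $\rho$. Thus conjunction, negation, and copying a bit to any hub each take a bounded number of rounds.

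### Queries

Let $\phi$ be a *formula* in the variables $\omega_1,\ldots,\omega_q$, that is, a binary tree of ANDs and ORs with literals at the leaves. We associate with it a min-max network $G(\phi)$.

Begin with the folding network with $q+2$ folds and $\Lambda=2^{q+4}$. Put $t_i=(z_{i-1}-a_i)/2$, and let $\omega(\lambda)$ be the assignment in which $\omega_i$ is true when $t_i>0$. Every assignment equals $\omega(\lambda)$ for some $\lambda\in[0,\Lambda]$ at which $|t_i|\ge4$ for all $i\le q$. To see this, put $z_q=8$ and work backward, taking $z_{i-1}=2a_i-z_i$ if $\omega_i$ is true and $z_{i-1}=z_i$ otherwise. These $z_i$ are odd multiples of 8, while $a_1,\ldots,a_q$ are multiples of 16.

Each leaf $\omega_i$, and each leaf $\neg\omega_i$, becomes a min gate with one input. By (3), we may give these gates the respective values

$$y(Q_{i-1})+\Lambda+a_i/2=\Lambda+\lambda/2-t_i,\qquad y(P_{i-1})+\Lambda-a_i/2=\Lambda+\lambda/2+t_i .$$

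Each AND becomes a max gate and each OR a min gate, with edges of cost 0. The value $y(o)$ of the output gate is then at least $\Lambda+\lambda/2$ whenever $\phi(\omega(\lambda))$ is false. If $\phi$ is satisfiable, then $y(o)\le\Lambda+\lambda/2-4$ for some $\lambda$. The last gate is

$$y(d)=\min\{y(o),\ y(Q_{q+2})+\Lambda-1\},\qquad(4)$$

and we let $f$ be its edge $(Q_{q+2},d)$. The second term of (4) lies between $\Lambda+\lambda/2-3$ and $\Lambda+\lambda/2-1$. This gives the following two facts.

(5) If $\phi(\omega(\lambda))$ is false, then the second term of (4) is strictly the smaller.

(6) If $\phi$ is satisfiable, then the first term is strictly the smaller for some $\lambda\in[0,\Lambda]$.

The fixed costs of $G(\phi)$ are nonnegative integers, and all values $y$ lie in $[0,2\Lambda]$.

We consider algorithms that obtain information about $X_1,\ldots,X_N$ by two kinds of queries.

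- A *sign query* presents a nonempty set $S\subseteq\{1,\ldots,N\}$ and receives the sign of $X(S)$.
- A *formula query* presents a formula $\phi$ and disjoint sets $S_v\subseteq\{1,\ldots,N\}$, one for each gate $v$ of $G(\phi)$. It is *legitimate* if the supplies $X(S_v)$ fit $G(\phi)$. In that case the answer says whether $\phi$ is satisfiable.

LEMMA 5. *Suppose that $N$ is polynomial in a parameter $L$. Consider a deterministic algorithm that runs in time polynomial in $L$, and that asks sign queries and formula queries with at most $L$ variables. There is a schedule of size polynomial in $L$, independent of $\xi$, with the following property. If all formula queries that the algorithm asks on $X$ are legitimate, then each such query with $q$ variables causes an expulsion of at least $2^q$ pivots.*

PROOF. Let $K=2^{L+6}$. The computation between queries is carried out by Boolean circuits of polynomial size, and hence by rounds. It remains to answer the queries.

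Let $C$ consist of 0, 1, and the numbers $a_i$, $\Lambda\pm a_i/2$, $\Lambda-1$ and $\Lambda$ for all $q\le L$. In a round that answers a query, we have a register $w$ at $i$ and an edge $(w,j)$ of cost $c$ for every ordered pair $(i,j)$ of distinct hubs and every $c\in C$. By writing these registers beforehand, the circuit switches on any desired set of these edges. The others cost at least $K$.

The edges $e$ and $f$ of step (c), and the parameters $j$ and $\tau$ of step (d), must be fixed in advance. They will have only polynomially many possible values. We include one round for each combination, and the circuit uses the bit from the relevant round. The other rounds do not disturb any stored bit. Answers are written at the root.

For a sign query, wire $S$ together and wire the remaining hubs together. Choose $j\in S$, and switch on edges $(0,j)$ and $(j,0)$ of cost 1. After step (b), $\pi(j)=1$ if $X(S)<0$, and $\pi(j)=-1$ otherwise. We take $\tau=0$.

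For a formula query, let $S_0$ consist of the hubs in none of the given sets, and wire each $S_v$ together, including $S_0$. For each edge of $G(\phi)$, switch on an edge of the same cost between the corresponding sets, with $c_e=0$. Also switch on an edge of cost $\Lambda$ from $S_0$ to $S_1$.

Suppose that $c_e$ is changed to $\lambda\ge0$, and give the hubs of $S_v$ the value of $y(v)$ at $\min(\lambda,\Lambda)$. These potentials are dual feasible, and edges of cost at least $K$ have positive reduced costs. The flow of Lemma 2 can be completed within each set at no cost. Hence, as in that lemma, these are the potentials of every optimal tree.

Now perform step (c). Call the costs *nominal* when $f'$ is given the cost of $f$. Nominal reduced costs are integers, and they differ from the true ones by at most $1/4$. So the expulsion of $e$ is also an expulsion for the nominal costs, and Lemma 1 applies to it. It makes at least $2^{q+2}-1$ pivots, since $z_{q+2}$ has $2^{q+2}$ pieces.

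The circuit can evaluate $\phi$ at the single assignment $\omega(\Lambda)$ by itself, so in reading the answer we may assume that this value is false. By (5), the final tree joins $S_d$ to the other hubs by exactly one edge, which is $f$ or $f'$.

If $\phi$ is unsatisfiable, then by (5) every tree visited contains $f$ or $f'$. The first contains $f$, and $f'$ is not a rival while $f$ is in the tree. So the last tree contains $f$. If $\phi$ is satisfiable, then by (6) some tree visited omits $f$. The edge $f$ cannot enter afterwards, because $f'$ is parallel and cheaper. So the last tree contains $f'$.

The final potential of a hub $j\in S_d$ is $3\Lambda/2-1$ in the first case and $3\Lambda/2-5/4$ in the second. We take $\tau=3\Lambda/2-9/8$. □

## 4. On the Number of Pivots under a Random Perturbation

We now need an algorithm that reaches a legitimate formula query with many variables. Such a query calls for sets with very small sums, and we find these by induction. Small sums allow us to measure the $X_i$ accurately and to decide the satisfiability of fairly large formulas. With these two abilities we find still smaller sums.

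Let $L$ be large, and put $H=L^{50}$ and $\theta_k=H^{-4}(2/3)^k$. Let $U=\{i\le HL: X_i>0\}$, which is found by sign queries, and assume that it is nonempty. Queries are unaffected by scaling, so we choose the unit to make $X(U)=1$. By genericity, no nonempty set has sum zero.

A set $S$ is *$k$-good* if $\theta_k/2\le|X(S)|\le\theta_k$. A *kit of depth $k$* is a list of disjoint sets, also disjoint from $U$, arranged in batches $0,\ldots,k$. Batch 0 must include at least $24/\theta_0$ sets of each sign that are 0-good. Each batch $j\ge1$ must include a $j$-good set of each sign. The algorithm need not know which sets are good.

LEMMA 6. *Suppose that we have four disjoint kits of depth $k\le L$ and of polynomial size, and a set $S$ disjoint from them and from $U$. Using sign queries, one can in polynomial time either compute a number in $[-1,1]$ within $14\theta_k$ of $X(S)$, or correctly report that $|X(S)|>3/4$.*

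PROOF. Write $\theta=\theta_k$. We first show that a kit can *negate* any set $S$ that is disjoint from it and has $|X(S)|\le12$. By this we mean finding a union $S'$ of its members with $|X(S)+X(S')|<\theta$ and $|X(S')|\le|X(S)|$.

If $S$ is empty, take $S'$ empty. Otherwise scan the kit in order. Add a member to $S'$ whenever its sign is opposite to that of $S$ and its addition leaves the sign of $X(S\cup S')$ unchanged. Some 0-good member of opposite sign must be refused, so the remainder is below $\theta_0$ in absolute value after batch 0. Suppose that it is below $\theta_{j-1}=3\theta_j/2$ before batch $j$. Then it is below $\theta_j$ once a $j$-good member of opposite sign has been either accepted or refused.

Use the fourth kit to obtain a negation $U'$ of $U$. Add to $S$ whichever of $U$ and $U'$ has the opposite sign. If the sign does not change, then $|X(S)|>1-\theta$, and we make the report. Otherwise $|X(S)|<1$.

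In the latter case put $S_0=S$. Given $S_t$, let $s_t$ be its sign, with $s_t=1$ if it is empty. Negate $S_t$ with each of the first two kits, and negate the union of the two results with the third. Add $U'$ if $s_t=1$ and $U$ otherwise. The resulting set $S_{t+1}$ satisfies

$$X(S_{t+1})=2X(S_t)-s_t+\eta_t,\qquad|\eta_t|\le4\theta .$$

By induction, $|X(S_t)|\le1+4\theta(2^t-1)\le5$ as long as $2^t\theta\le1$, so all these negations are possible. For the largest such $t$,

$$\Big|X(S)-\sum_{i<t}2^{-i-1}s_i\Big|\le4\theta+5\cdot2^{-t}\le14\theta.\qquad\square$$

LEMMA 7. *Let $\phi$ have $q$ variables and depth $D$, and let $10(q+D)+50\le k\le L$. Suppose that we have disjoint kits of depth $k$ and of polynomial size, four more in number than the gates of $G(\phi)$. Then sign queries suffice to construct a legitimate formula query for $\phi$ in polynomial time.*

PROOF. Give the gate $d$ rank 0. Give each gate of the formula, leaves included, a rank equal to one plus its distance from the output gate. These ranks are at most $D+1$, and at most $2^D$ gates share a rank. Give the $2q+5$ gates of the folding network, in reverse order, the ranks $2D+2,\ldots,R$, where $R=2D+2q+6$. Then the successors of a gate of rank $j$ have lower ranks, and at most $2^t$ of them have rank $j-t$.

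Assign a kit to each gate, and keep four kits for measuring. For a gate $v$ of rank $j$, put $l=5(R-j)$, and apply Lemma 6 to the members of batch $l$ of its kit. Since $k\ge l+20$, the error is at most $0.025\,\theta_l$. Let $S_v$ be a member that has the sign required for $v$ and whose estimate lies in $[0.475\,\theta_l,\,1.025\,\theta_l]$ in absolute value. An $l$-good member of that sign qualifies, so $S_v$ exists, and

$$0.45\,\theta_l\le|X(S_v)|\le1.05\,\theta_l .$$

The absolute values of the sums assigned to the successors of $v$ total at most

$$1.05\,\theta_l\sum_{t\ge1}\big(2\,(2/3)^5\big)^t<0.38\,\theta_l .$$

Hence the supplies fit $G(\phi)$. □

LEMMA 8. *Let $q$ be even, and let $u_1,\ldots,u_{q^{50}}$ be independent, symmetrically distributed integers with $|u_i|<2^{25q}/q^{50}$. There is a deterministic procedure that finds a nonempty set $S$ with $u(S)=0$ with probability at least $1-q^{50}2^{-q/2}$. It runs in time polynomial in $q$, apart from satisfiability tests for formulas with $q$ variables and depth $O(\log q)$.*

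PROOF. The procedure makes 50 passes. Before pass $j$ there are $q^{51-j}$ numbers, each divisible by $2^{(j-1)q/2}$. Split them into groups of $q$. In each group, find the lexicographically first nonempty subset whose sum is divisible by $2^{jq/2}$, and replace the group by this sum. If there is no such subset, then the group *fails* and is replaced by 0.

If no group fails, then the last number is $u(S)$ for a nonempty set $S$. It is divisible by $2^{25q}$ and smaller than this in absolute value, so it is zero.

Each new number is an odd function of its group, so the numbers in every pass are independent and symmetric. Consider one group in pass $j$, divide it by $2^{(j-1)q/2}$, and condition on the absolute values. The set $I$ of positions with positive sign is uniformly distributed, if zeros are given random signs.

Classify the $2^q$ subsets of positions by their sums of absolute values modulo $2^{q/2}$. At most $2^{q/2}$ subsets are alone in their classes. If $I$ shares its class with $I'\neq I$, then the signed numbers in the symmetric difference of $I$ and $I'$ sum to zero modulo $2^{q/2}$. Thus the group fails with probability at most $2^{-q/2}$, and there are at most $q^{50}$ groups in all.

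Finally, the bits of a sum of $q$ numbers of $O(q)$ bits are given by formulas of depth $O(\log q)$, constructed in polynomial time by carry-save addition (see Wegener (1987), Chapter 3). So the condition that a subset is nonempty, has a prescribed initial part, and has sum zero modulo $2^{q/2}$ is expressed by such a formula. We find the first subset by fixing one variable at a time. □

THEOREM 2. *There are a constant $\alpha>0$ and a sequence of instances of (1), with $n\to\infty$, each with a strongly feasible basis $B$, for which the following hold.*

*(i) The costs have length polynomial in $n$, and the feasible region lies in $[0,2]^n$.*

*(ii) Fix a distribution on $(0,\infty)$ with a finite mean and a density of bounded variation, and draw the components of $\xi$ independently from it. With probability tending to 1, Dantzig's rule with perturbation $B\xi$, started from $B$, has a stall of length at least $2^{n^\alpha}$, however ties are broken.*

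PROOF. Almost surely $B\xi$ is generic. We describe an algorithm that runs in time polynomial in $L$. With probability tending to 1, all its formula queries are legitimate, and the last has $\lfloor L/20\rfloor$ variables. Lemmas 3 and 5 then give an instance of size polynomial in $L$ with a stall of length at least $2^{\lfloor L/20\rfloor}$, which proves the theorem. The algorithm halts if it ever fails to find a set required by Lemma 7.

Before scaling, the $X_i$ are independent, and each is the difference of two independent samples. Their density is the convolution of the given density, which is bounded, with its reflection. It is therefore even, continuous, positive at 0, and of bounded variation.

By the law of large numbers, the unscaled value of $X(U)$ is $\Theta(HL)$ with probability tending to 1. Condition on such values of $X_1,\ldots,X_{HL}$, and scale so that $X(U)=1$. For large $L$, the density $p$ of each remaining $X_i$, and its total variation $\mathrm{TV}(p)$, satisfy

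$$\Pr(|X_i|>1/2)=O(1/(HL)),\qquad \mathrm{TV}(p)=O(HL),\qquad p\ge2\ \text{ on }[-\theta_0,\theta_0].\qquad(7)$$

We build $J$ disjoint kits. Here $J$ is a polynomial in $L$, large enough for Lemma 7 to apply to the formulas of Lemma 8 with $q\le L$. This is possible because these formulas have depth $O(\log L)$.

Batch 0 of each kit consists of $H^9$ unused singletons. By (7), the expected number of 0-good singletons of a given sign is at least $H^5$, while only $24H^4$ are needed. By Chernoff's bound, we obtain $J$ kits of depth 0 with probability tending to 1.

Suppose now that we have $J$ kits of depth $k<L$. Put

$$\theta=\theta_k,\qquad\gamma=200H\theta,\qquad q=2\lceil5\log_2L+k/50\rceil .$$

For large $L$ we have $q\le L$. We can decide the satisfiability of the formulas of Lemma 8 for this $q$. Indeed, $10(q+D)+50=0.4k+O(\log L)$, so Lemma 7 provides legitimate queries unless $k=O(\log L)$. In the latter case $q=O(\log L)$, and exhaustive search takes polynomial time.

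To make a member of batch $k+1$, take $q^{50}\le H$ unused indices. Measure each $X_i$ by Lemma 6, and round the estimate to the nearest multiple $u_i\gamma$ of $\gamma$. If there is no estimate, put $u_i=0$. Then

$$q^{50}|u_i|<H/\theta\le L^{250}2^k\le2^{25q}.$$

Run the procedure of Lemma 8. If it finds a set $S$, put $S$ in the batch. We claim that, for either sign, this trial produces a $(k+1)$-good set of that sign with probability at least $1/(4800H^2)$.

Consider the intervals of length $\gamma$ that are centered at multiples of $\gamma$ and meet $[-1/2,1/2]$. Define the *core* of each by removing $15\theta$ from both ends, so that it has half-length $\gamma'=\gamma/2-15\theta$. If $X_i$ lies in a core, then $u_i\gamma$ is the center of that core.

On each core, let $\tilde p$ equal the minimum of $p$ over the corresponding interval, and let $\tilde p=0$ elsewhere. Then $\tilde p$ is even and $\tilde p\le p$. By (7), for large $L$,

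$$\int\tilde p\ \ge\ \Big(1-\frac{30\theta}{\gamma}\Big)\Big(\Pr(|X_i|\le1/2)-\gamma\,\mathrm{TV}(p)\Big)\ \ge\ 1-\frac1{2H}.$$

We may therefore generate each $X_i$ by first tossing a coin which, with probability $\int\tilde p$, directs us to sample from the density proportional to $\tilde p$. With probability at least $1/2$, all coins of the trial do so.

Condition on this event. Then the $u_i$ are independent and symmetric. The residuals $X_i-u_i\gamma$ are uniform on $[-\gamma',\gamma']$, and they are independent of each other and of the $u_i$. Since $q\to\infty$ with $L$, Lemma 8 yields a set $S$ with probability at least $1/2$. This set depends only on the $u_i$.

Given the $u_i$, the sum $X(S)$ is a sum of between 1 and $H$ independent uniform residuals. Its density $\hat p$ is even and nonincreasing on $[0,\infty)$. It is at most $1/(2\gamma')$, and it vanishes beyond $H\gamma/2$. The interval $[0,2\theta/3]$ has probability at most $\theta/(3\gamma')\le1/4$, so $\Pr(X(S)>2\theta/3)\ge1/4$. It follows that $\hat p(2\theta/3)\ge1/(2H\gamma)$, and hence

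$$\Pr\big(\theta/3\le X(S)\le2\theta/3\big)\ \ge\ \frac{\theta}{6H\gamma}=\frac1{1200H^2}.$$

The same holds for the opposite sign. Since $\theta_{k+1}=2\theta/3$, the claim follows.

For each kit we make $LH^2$ trials on disjoint sets of indices. Given the earlier batches, these trials are independent. So the probability that some kit lacks a $(k+1)$-good set of some sign is at most $2Je^{-L/4800}$.

Summing over $k$, we obtain $J$ kits of depth $L$ with probability tending to 1. The number $N$ of indices used and the running time are polynomial in $L$. Finally, Lemma 7 gives a legitimate query for the formula $\omega_1$, regarded as a formula in $\lfloor L/20\rfloor$ variables. □

### Some Concluding Remarks

Theorem 3 of Orlin (1985) bounds the total number of pivots of Dantzig's rule with strongly feasible bases by $O(mnu^*\log w^*)$, where $u^*$ bounds the range of each variable and $w^*$ bounds the range of the objective. By part (i) of Theorem 2, this bound is polynomial for our instances. Thus, with the same instance, starting basis and entering rule, the choice of perturbation alone changes the number of pivots from polynomial to at least $2^{n^\alpha}$.

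The perturbation need not be infinitesimal. The proof applies to every $\varepsilon<1/(2\sum\xi_i)$, so Theorem 2 is also a lower bound for supplies that carry noise of inverse polynomial size.

Our constant $\alpha$ is very small, and the construction says nothing about typical instances. We do not know whether a random perturbation can lead to $2^{\Omega(m)}$ pivots, or to a superpolynomial number on the assignment problem. The theorem also does not cover methods that draw a new perturbation during the run.
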